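# On the minimax estimation of the density-weighted average derivative under arbitrary dependence structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the density-weighted average derivative in a univariate regression model. The regression function $f$ is bounded, the design density $g$ vanishes at the ends of $[0,1]$, and each error is independent of its own design variable. Let $s_1$ and $s_2$ be the smoothness indices of $fg$ and $g'$. By a dependence structure we mean any class of stationary sequences that is stable under memoryless random transformations. If $s_1>1$ and $s_1+s_2>2$, we prove that the minimax risk is within constant factors of the minimax risk for the mean of a binary sequence. The constants are the same for all dependence structures and sample sizes, and the noise needs only a quantile bound. For every other pair $(s_1,s_2)$ this uniform comparison fails. In the first range we obtain the minimax mean absolute error, up to constants, for every rate of α-mixing. There, the rate $1/\sqrt n$ is attainable exactly when $\sum_m\alpha_m<\infty$ in the α-mixing case, and exactly when $\sum_i\rho_{2^i}<\infty$ in the ρ-mixing case.

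**Key words and phrases:** Density-weighted average derivative, Minimax lower bounds, Wavelets, Heavy tails, ρ-mixing, α-mixing.

**AMS Subject Classifications:** 62G08, 62G20, 62C20.

## 1 Introduction

We observe $n$ consecutive terms of a strictly stationary sequence satisfying
$$Y_t=f(X_t)+\xi_t. \tag{1.1}$$
Here $X_t$ has an unknown density $g$ on $[0,1]$ with $g(0)=g(1)=0$. For each $t$, the noise $\xi_t$ is independent of $X_t$, but the two sequences need not be independent. The target is the density-weighted average derivative
$$\delta=\int_0^1g^2f'=-2\int_0^1fgg'. \tag{1.2}$$
The last expression is the definition when $f$ is not differentiable.

For independent data, Powell *et al.* (1989) gave a root-$n$ consistent kernel estimator of $\delta$, and Prakasa Rao (1995) studied a series estimator. See Cattaneo *et al.* (2023) for recent distribution theory. Kernel statistics of this type were treated under absolute regularity by Robinson (1989), and under long-range dependence by Cheng and Robinson (1994).

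Our starting point is the wavelet estimator of Chesneau *et al.* (2013). They assume $\mathbb E\xi_1^4<\infty$ and that $fg$ and $g'$ have smoothness $s_1>3/2$ and $s_2>1/2$. They obtain the mean squared error (MSE) $1/n$ under independence. For the mean absolute error (MAE), they obtain $1/\sqrt n$ when $\sum\rho_m<\infty$, and $\sqrt{\ln n/n}$ under geometric α-mixing.

In this paper we determine how far such results can go, treating all forms of dependence at once. If $s_1>1$ and $s_1+s_2>2$, then estimating $\delta$ is, up to constants, exactly as hard as estimating the bias of a coin whose tosses have the same dependence structure. This holds for every $\mathbb L^r$ risk, $1\le r<\infty$, and it requires no moment of the noise. Counterexamples show that neither inequality can be relaxed in this uniform statement, even to an equality.

In that smoothness range, the comparison gives necessary and sufficient mixing conditions for the parametric rate. The logarithm disappears under geometric α-mixing, and $\sqrt{\ln n/n}$ turns out to be the minimax MAE for $\alpha_m\le1/m$. The classical estimators cannot deliver these results. If $\alpha_m\le m^{-a}$ with $1<a<2$, every estimator linear in the responses loses a power of $n$, even with a bounded fourth moment. To our knowledge, both the comparison and its smoothness frontier are new.

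Several ideas are borrowed.

- Accessing a law only through approximate expectations is the statistical query model of Kearns (1998). Feldman *et al.* (2017) study mean vectors in that model.
- Our random perturbation of a data-dependent query is inspired by Blum *et al.* (1993) and Dwork *et al.* (2015). It replaces the sample splitting of the usual one-step correction (Bickel and Ritov (1988), Birgé and Massart (1995)), which is unavailable under arbitrary dependence.
- Characteristic functions were used for robust linear regression by Chambers and Heathcote (1981). A quantile approach to average derivatives is due to Chaudhuri *et al.* (1997).
- Priors under which two perturbations are correlated appear in the lower bounds of Robins *et al.* (2009).
- The two mixing conditions that we arrive at are the classical ones of central limit theory, where their near-sharpness is known; see Bradley (2005).

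Section 2 contains the definitions and Section 3 the assumptions. The estimator is built in Section 4. The results are stated in Section 5 and proved in Section 6.

## 2 Preliminaries and Definitions

We write $Ph=\int h\,dP$ and $\|W\|_{(r)}=(\mathbb E|W|^r)^{1/r}$, where $1\le r<\infty$. The Euclidean norm is $|\cdot|$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the wavelet basis and on the parameters of Section 3.

### 2.1 Wavelets on the interval

We use the basis of Cohen *et al.* (1993), of class $\mathcal C^2$ and with at least ten vanishing moments. Its scaling functions and wavelets are $\phi_{j,k}$ and $\psi_{j,k}$, for $j\ge\tau$ and $k\in\Lambda_j=\{0,\dots,2^j-1\}$. They are supported within $C2^{-j}$ of $k2^{-j}$ and bounded by $C2^{j/2}$. Their derivatives are bounded by $C2^{3j/2}$. Let $\Pi_j$ be the orthogonal projection onto the span of $(\phi_{j,k})_k$. It preserves polynomials of degree at most nine.

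We need the following standard facts (Meyer (1992), Cohen *et al.* (1993)). For $s\in(0,2)\setminus\{1\}$, the Hölder norm satisfies
$$\|h\|_{\mathcal C^s}\asymp\|\Pi_\tau h\|_2+\sup_{j,k}2^{j(s+1/2)}|\langle h,\psi_{j,k}\rangle|.$$
Hence, with $s>1$ in the second inequality,
$$\|h-\Pi_jh\|_\infty\le C2^{-js}\|h\|_{\mathcal C^s},\qquad \|h'-(\Pi_jh)'\|_\infty\le C2^{-j(s-1)}\|h\|_{\mathcal C^s}. \tag{2.1}$$
For absolutely continuous $h$,
$$\sum_{j,k}4^j\langle h,\psi_{j,k}\rangle^2\le C\|h'\|_2^2. \tag{2.2}$$

### 2.2 Dependence structures

**Definition 2.1** *A dependence structure is a nonempty class $\mathcal D$ of laws of strictly stationary sequences, with values in standard Borel spaces, having the following property. If $(Z_t)\in\mathcal D$, if $(U_t)$ is an i.i.d. uniform sequence independent of $(Z_t)$, and if $K$ is a Borel map, then $(K(Z_t,U_t))\in\mathcal D$.*

We call $(K(Z_t,U_t))$ a *memoryless image* of $(Z_t)$. The i.i.d. sequences form the smallest dependence structure.

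Let $\alpha_m$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(Z_t,t\le0)$ and $B\in\sigma(Z_t,t\ge m)$. Let $\rho_m$ be the maximal correlation between these two σ-fields. An *envelope* is a nonincreasing sequence in $[0,1]$ tending to zero. For envelopes $\bar\alpha$ and $\bar\rho$, put
$$\mathcal D_{\bar\alpha}=\{\alpha_m\le\bar\alpha_m\text{ for all }m\ge1\},\qquad \mathcal D_{\bar\rho}=\{\rho_m\le\bar\rho_m\text{ for all }m\ge1\}.$$
Integrating out the $U_t$ shows that both are dependence structures.

**Definition 2.2** *The coin risk of $\mathcal D$ is*
$$e_{n,r}(\mathcal D)=\inf_{\hat p}\sup\|\hat p(B_1,\dots,B_n)-\mathbb EB_1\|_{(r)},$$
*where the supremum is over the $\{0,1\}$-valued sequences $(B_t)\in\mathcal D$.*

Since $\mathcal D$ contains the i.i.d. sequences, $e_{n,r}(\mathcal D)\ge c/\sqrt n$. We do not assume that the sample mean attains this risk.

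## 3 Model assumptions

Put $q=fg$. Fix $s_1,s_2>0$ and positive constants $C_0,\dots,C_5$ with $C_2>3/2$ and $C_3>6$. These two inequalities leave room around the density $g_0(x)=6x(1-x)$.

**H0.** $\xi_1$ is independent of $X_1$, and $\mathbb P(|\xi_1|>C_0)\le1/4$.

**H1.** $X_1$ has a density $g$ with support $[0,1]$.

**H2.** $\|f\|_\infty\le C_1$.

**H3.** $g$ is Lipschitz, $g(0)=g(1)=0$, $\|g\|_\infty\le C_2$ and $\|g'\|_\infty\le C_3$.

**H4($s_1$).** $|\langle q,\psi_{j,k}\rangle|\le C_42^{-j(s_1+1/2)}$ for all $j,k$.

**H5($s_2$).** $|\langle g',\psi_{j,k}\rangle|\le C_52^{-j(s_2+1/2)}$ for all $j,k$.

Assumptions **H1**–**H5** are those of Chesneau *et al.* (2013), and **H0** replaces their moment conditions. Let $\mathcal M$ be the set of laws $P$ of $(X_1,Y_1)$ admitting such a representation. The law $P$ determines $f$ up to an additive constant, $P$-almost everywhere, so it determines $\delta$. Define
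$$R_{n,r}(\mathcal D)=\inf_{\hat\delta}\sup\|\hat\delta-\delta\|_{(r)},$$
where the supremum is over the sequences $Z_t=(X_t,Y_t)$ in $\mathcal D$ with marginal law in $\mathcal M$. Thus $R_{n,1}$ is the minimax MAE and $R_{n,2}^2$ is the minimax MSE.

## 4 A wavelet-based estimator built from a coin estimator

In this section $s_1>1$ and $s_1+s_2>2$. Lowering the indices enlarges $\mathcal M$, so we may also assume $s_1<2$ and $s_2<1$.

### 4.1 Approximation of $\delta$ through bounded functions

Set
$$s=\min(s_1,s_2+1),\qquad\gamma=\frac{s-1}4,\qquad\eta=\frac{\min(s_1+s_2-2,\gamma)}8,\qquad L=\Big\lceil\frac2{\gamma\eta}\Big\rceil,$$
$$t_*=\frac1{L(1+C_0+C_1)},\qquad\ell_j=2^{-\eta j},\qquad t_j=t_*\ell_j^\gamma.$$
Let $c_1,\dots,c_L$ solve the Vandermonde system $\sum_lc_l=1$ and $\sum_lc_ll^{2i}=0$ for $1\le i<L$. At level $j$, and for $k\in\Lambda_j$, define
$$a_k(t)=P\big(e^{itY}\phi_{j,k}(X)\big),\qquad d_k(t)=-P\big(e^{itY}\phi_{j,k}'(X)\big),\qquad p_k=P(|X-k2^{-j}|\le\ell_j),$$
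$$\nu(t)=\frac{\sum_k|a_k(0)|^2}{\sum_k|a_k(t)|^2},\qquad Q_k(t)=\sum_{l=1}^Lc_l\frac{\nu(lt)}{lt}\operatorname{Im}\big(\overline{a_k(lt)}\,d_k(lt)\big).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a constant $M$, put
$$w_k=\chi\Big(\frac{p_k}{M\ell_j^{s+1}}\Big),\qquad\delta_j=\sum_{k\in\Lambda_j}\big((1-w_k)Q_k(t_*)+w_kQ_k(t_j)\big). \tag{4.1}$$
The factor $\nu$ removes the unknown characteristic function of the noise. The small frequency $t_j$ is used only where $g$ is small, since $f$ may oscillate quickly there.

Let $\Phi_j(x,y)$ be the vector whose coordinates are:

- the real and imaginary parts of $e^{ity}\phi_{j,k}(x)$ and $2^{-j}e^{ity}\phi'_{j,k}(x)$, for $k\in\Lambda_j$ and $t\in\{0\}\cup\{lt_*,lt_j:1\le l\le L\}$;
- the indicators $\mathbf 1\{|x-k2^{-j}|\le\ell_j\}$, for $k\in\Lambda_j$.

Formula (4.1) expresses $\delta_j$ as a function of $P\Phi_j$. For any functional written as $F(P\Phi)$, we call $\dot F(z)=\langle\nabla F(P\Phi),\Phi(z)\rangle$ its *influence function*. Below, $G$ is a standard Gaussian vector of the relevant dimension.

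**Proposition 4.1** *There are constants $M$, $j_1$ and $C$ such that, for $j\ge j_1$ and $P\in\mathcal M$:*

*(a) $|\delta_j-\delta|\le C4^{-j}\ell_j^8$.*

*(b) $\|\dot\delta_j\|_\infty\le C$ and $\|\dot\delta_{j+1}-\dot\delta_j\|_\infty\le C\ell_j^\gamma$.*

*(c) The function $\delta_j$ is $\mathcal C^2$ near the convex hull of $\{P\Phi_j:P\in\mathcal M\}$, and its Hessian has operator norm at most $C2^j\ell_j^{-7}$ on that hull. Moreover $\mathbb E\|\langle G,\Phi_j\rangle\|_\infty\le C\sqrt{j2^j}$.*

### 4.2 A one-step correction without sample splitting

Let $\hat p:\{0,1\}^n\to[0,1]$ be any estimator, and let $\epsilon$ be its maximal $\mathbb L^r$ risk over the binary sequences of $\mathcal D$. For a bounded Borel function $h\ne0$, put
$$B_t=\mathbf 1\{2U_t-1\le h(Z_t)/\|h\|_\infty\},\qquad T(h)=\|h\|_\infty\,\mathbb E_U\big(2\hat p(B_1,\dots,B_n)-1\big),$$
and let $T(0)=0$. The symbols $\mathbb E_U$ and $\mathbb E_G$ denote integration with the data held fixed. By Definition 2.1 and Jensen's inequality, every *nonrandom* $h$ satisfies
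$$\|T(h)-Ph\|_{(r)}\le2\epsilon\|h\|_\infty. \tag{4.2}$$

Let $\Phi$ be a bounded Borel map into a Euclidean space. Put $h_v=\langle v,\Phi\rangle$ and $\Theta=\{P\Phi:P\in\mathcal M\}$. Let $F$ be $\mathcal C^2$ near the convex hull of $\Theta$. Suppose that, for positive numbers $\kappa,b,A,H$,
$$\mathbb E\|h_G\|_\infty\le\kappa,\qquad |F|\le b\text{ and }\|\dot F\|_\infty\le A\text{ on }\Theta,\qquad\|\nabla^2F\|_{\rm op}\le H\text{ on }\operatorname{conv}\Theta. \tag{4.3}$$
Let $\hat\theta$ be the first term of a fixed dense sequence in $\Theta$ that minimizes $\vartheta\mapsto\mathbb E_G|T(h_G)-\langle G,\vartheta\rangle|$ over $\Theta$ to within $\kappa/\sqrt n$. Put $\hat v=\nabla F(\hat\theta)$ and $\lambda=\sqrt{bH}$. Take the smallest median, with respect to $G$, of
$$F(\hat\theta)-\langle\hat v,\hat\theta\rangle+T(h_{\hat v+\lambda G})-T(h_{\lambda G}), \tag{4.4}$$
and let $\hat F$ be its projection onto $[-b,b]$.

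**Proposition 4.2** *Assume (4.3). For an absolute constant $C$, every sequence in $\mathcal D$ with marginal $P\in\mathcal M$ satisfies*
$$\|\hat F-F(P\Phi)\|_{(r)}\le C\epsilon\big(A+\kappa\sqrt{bH}\big).$$

We apply this construction to $\delta_{j_1}$, and to $F_j=\delta_{j+1}-\delta_j$ with $\Phi=(\Phi_j,\Phi_{j+1})$, using the bounds of Proposition 4.1. Our estimator is the absolutely convergent series
$$\hat\delta=\hat\delta_{j_1}+\sum_{j\ge j_1}\hat F_j. \tag{4.5}$$

**Remark 4.1** The estimator depends on $\hat p$ and on the parameters of Section 3, but not otherwise on $\mathcal D$ or $r$. We make no claim about its computational cost.

## 5 Main results

### 5.1 The general case

**Theorem 5.1** *Suppose that $s_1>1$ and $s_1+s_2>2$. There are constants $c,C>0$ such that, for every dependence structure $\mathcal D$, every $n\ge1$ and every $r\in[1,\infty)$,*
$$c\,e_{n,r}(\mathcal D)\le R_{n,r}(\mathcal D)\le C\,e_{n,r}(\mathcal D).$$
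*More precisely, the maximal risk of (4.5) is at most $C$ times that of $\hat p$. The lower bound holds for all $s_1,s_2>0$.*

The next theorem shows that this range is exact.

**Theorem 5.2** *Fix $r\in[1,\infty)$ and let $n$ be large enough.*

*(a) If $s_1\le1$ and $\mathcal D$ is the class of i.i.d. sequences, then $R_{n,r}(\mathcal D)\ge c\sqrt{\ln n/n}$.*

*(b) If $s_1+s_2\le2$, there is a dependence structure $\mathcal D_n$, consisting of exchangeable sequences, such that*
$$R_{n,r}(\mathcal D_n)\ge c_r(\ln n)^{\min(1/2,1/r)}\,e_{n,r}(\mathcal D_n).$$

*Consequently, $\sup_{n,\mathcal D}R_{n,r}(\mathcal D)/e_{n,r}(\mathcal D)$ is finite if and only if $s_1>1$ and $s_1+s_2>2$.*

**Remark 5.1** The corner $(3/2,1/2)$ of the range of Chesneau *et al.* (2013) lies on this frontier. In (b), the structure depends on $n$ and $r$, and a particular structure may allow less smoothness.

**Remark 5.2** The lower bounds in both theorems hold with a known centered logistic noise of any sufficiently small fixed scale. The theorems therefore remain true if $\mathbb E\xi_1=0$ and a positive bound on $\mathbb E\xi_1^4$ are added to **H0**.

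### 5.2 The ρ-mixing case

**Theorem 5.3** *Suppose that $s_1>1$, $s_1+s_2>2$ and $1\le r\le2$. For every envelope $\bar\rho$,*
$$R_{n,r}(\mathcal D_{\bar\rho})=O(1/\sqrt n)\quad\text{if and only if}\quad\sum_{i\ge0}\bar\rho_{2^i}<\infty.$$

### 5.3 The α-mixing case

For an envelope $\bar\alpha$, put $\bar\alpha_0=1$ and
$$\Sigma_k=\sum_{m=0}^{k-1}\bar\alpha_m,\qquad k_n=\min\{k\ge1:k^2\ge n\Sigma_k\}.$$

**Theorem 5.4** *Suppose that $s_1>1$ and $s_1+s_2>2$. Uniformly over envelopes $\bar\alpha$ and $n\ge2$,*
$$R_{n,1}(\mathcal D_{\bar\alpha})\asymp k_n/n.$$
*For $1\le r\le2$, we have $R_{n,r}(\mathcal D_{\bar\alpha})=O(1/\sqrt n)$ if and only if $\sum_m\bar\alpha_m<\infty$.*

For $\bar\alpha_m=m^{-a}$, the minimax MAE is thus of order
$$n^{-1/2}\quad(a>1),\qquad\sqrt{\ln n/n}\quad(a=1),\qquad n^{-a/(1+a)}\quad(0<a<1).$$
All the upper bounds in Theorems 5.3 and 5.4 are attained by (4.5) with $\hat p$ the sample mean. This estimator does not use the type or the rate of mixing.

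The estimators of Powell *et al.* (1989), Prakasa Rao (1995) and Chesneau *et al.* (2013) have the form
$$W_0+\sum_{t=1}^nW_tY_t,\qquad W_t=W_t(X_1,\dots,X_n). \tag{5.1}$$

**Proposition 5.1** *Let $s_1,s_2>0$ and $\bar\alpha_m=m^{-a}$ with $1<a<2$. Add to **H0** the conditions $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^4\le1$. Every estimator (5.1) has maximal MAE over $\mathcal D_{\bar\alpha}$ at least $cn^{-3a/(4a+4)}$.*

Since $3a/(4a+4)<1/2$ for $a<2$, these estimators miss the rate of Theorem 5.4.

## Conclusion

Under **H0**–**H5** with $s_1>1$ and $s_1+s_2>2$, dependence affects the estimation of $\delta$ only through its effect on the estimation of a probability. This is exactly the range in which the statement holds uniformly over dependence structures. Within it, the minimax rate for any further notion of dependence can be found by studying binary sequences alone.

## 6 Proofs

### 6.1 On the construction of $\hat\delta$

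We keep the conventions of Section 4. After changing $f$ on a null set, $q$ and $g$ have bounded norms in $\mathcal C^{s_1}$ and $\mathcal C^{s_2+1}$ respectively, hence both in $\mathcal C^s$. Also $|q|\le C_1g$. Put $\Gamma=g+|g'|+|q'|$. The identity
$$g(x)(f(x)-f(y))=q(x)-q(y)+f(y)(g(y)-g(x))$$
gives
$$g(x)|f(x)-f(y)|\le C|x-y|. \tag{6.1}$$

**Lemma 6.1** *Let $x,y\in[0,1]$.*

*(i) If $g(x)g(y)>0$, then $\Gamma(x)|f(x)-f(y)|\le C|x-y|^\gamma$.*

*(ii) For $|t|\le1$, we have $\|ge^{itf}\|_{\mathcal C^{1+\gamma}}\le C$ and $|(ge^{itf})'|\le C\Gamma$.*

*(iii) If $0<\ell\le1/2$, $|y-x|\le2\ell$ and $p=P(|X-x|\le\ell)$, then*
$$g(y)+\ell\,\Gamma(y)\le C(p/\ell+\ell^s),\qquad p\le C\ell(\Gamma(y)+\ell^s).$$

*Proof.* (i) Put $\ell=|x-y|^{1/4}$, so that $|x-y|^\gamma=\ell^{s-1}$. We may assume $0<\ell\le1/4$. If $g(x)\ge\ell^2$, then (6.1) gives $|f(x)-f(y)|\le C\ell^2$, which is enough.

Suppose that $g(x)<\ell^2$ and $x\in[\ell,1-\ell]$. Let $u$ be either of the nonnegative functions $g$ and $C_1g+q$. Expanding $u(x\pm\ell)\ge0$ gives $\ell|u'(x)|\le u(x)+C\ell^s$. Thus $\Gamma(x)\le C\ell^{s-1}$, and we conclude by **H2**.

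Finally, suppose that $x<\ell$, the other end being symmetric. For $z\in\{x,y\}$ we have $0<z\le2\ell$. Dividing $q(z)=f(z)g(z)$ by $z$ gives
$$q'(0)=f(z)g'(0)+O(\ell^{s-1}).$$
Hence $|g'(0)||f(x)-f(y)|\le C\ell^{s-1}$ and $\Gamma(x)\le C(|g'(0)|+\ell^{s-1})$. This proves (i).

(ii) Where $g>0$,
$$(ge^{itf})'=e^{itf}\big(g'+it(q'-fg')\big).$$
At an interior zero of $g$ we have $\Gamma=0$, and the formula remains valid because $|ge^{itf}|=g$. The increment of this derivative between interior points $x$ and $y$ is at most
$$C|x-y|^{s-1}+C\,\Gamma(x)|f(x)-f(y)|.$$
If $g$ vanishes at one of the points, call that point $x$. Otherwise apply (i). The bounds extend to $[0,1]$ by continuity.

(iii) The interval $J=[x-\ell,x+\ell]\cap[0,1]$ has length at least $\ell$. On $J$, each $u\in\{g,q\}$ is within $C\ell^s$ of its tangent at $y$. The equivalence of norms on affine functions gives
$$|u(y)|+\ell|u'(y)|\le C\Big(\ell^{-1}\int_J|u|+\ell^s\Big).$$
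This proves the first inequality. Integrating the tangent of $g$ over $J$ proves the second. □

**Proof of Proposition 4.1**

Write $\ell=\ell_j$, and note that $2^{-j\gamma}\le\ell^8$. Take $j_1$ so large that $\ell$ and $2^{-j}/\ell$ are small for $j\ge j_1$. For $|t|\le Lt_*$, put
$$\varphi(t)=\mathbb Ee^{it\xi_1},\qquad m_t=\varphi(t)\,ge^{itf}.$$
By **H0** and an integration by parts, $a_k(t)=\int m_t\phi_{j,k}$ and $d_k(t)=\int m_t'\phi_{j,k}$. Moreover
$$\operatorname{Re}\int\Pi_jm_t=P\cos(tY)\ge\tfrac34\cos1-\tfrac14>\tfrac18. \tag{6.2}$$
Thus $|\varphi(t)|\ge1/8$, and the vectors $a(t)=(a_k(t))_k$ and $d(t)=(d_k(t))_k$ satisfy
$$1/8\le|a(t)|\le C,\qquad|d(t)|\le C. \tag{6.3}$$

*Proof of (a).* Define
$$S_t(u)=\sum_{l=1}^Lc_l\frac{\sin(ltu)}{lt},\qquad I_k(S)=-\iint\phi_{j,k}(x)\phi'_{j,k}(y)g(x)g(y)\,S\big(f(y)-f(x)\big)\,dx\,dy.$$
We have $\|\phi_{j,k}\|_1\|\phi_{j,k}'\|_1\le C$. By the choice of the $c_l$,
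$$|S_t(u)-u|\le C|u||tu|^{2L}. \tag{6.4}$$
Direct calculation gives $\operatorname{Im}(\overline{a_k(t)}d_k(t))=|\varphi(t)|^2I_k(\sin(t\,\cdot))$. Since $\|m_t\|_2=|\varphi(t)|\|g\|_2$, Pythagoras' theorem, (2.1) and Lemma 6.1(ii) give
$$\nu(t)=|\varphi(t)|^{-2}+O(2^{-2j(1+\gamma)}).$$
With (6.3), this yields, for $t\in\{t_*,t_j\}$,
$$\sum_k|Q_k(t)-I_k(S_t)|\le C2^{-2j(1+\gamma)}/t_j\le C4^{-j}\ell^8. \tag{6.5}$$

Next, $\delta=\int(gq'-qg')$. By orthogonality and (2.1),
$$\sum_kI_k(\mathrm{id})=\langle\Pi_jg,\Pi_j(q')\rangle-\langle\Pi_jq,\Pi_j(g')\rangle=\delta+O(2^{-j(s_1+s_2)}). \tag{6.6}$$

By (6.4), $|I_k(S_{t_j}-\mathrm{id})|\le C\ell^{2L\gamma}\le C2^{-4j}$ for every $k$. Now suppose that $w_k<1$, so that $p_k>M\ell^{s+1}$. For $M$ large, Lemma 6.1(iii) gives $\Gamma\ge\ell^s$ on the support of $\phi_{j,k}$. By Lemma 6.1(i), the points contributing to $I_k$ satisfy
$$|f(x)-f(y)|\le C2^{-j\gamma}\ell^{-s}\le C\ell^\gamma.$$
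Thus $|I_k(S_{t_*}-\mathrm{id})|\le C2^{-4j}$ for these $k$. Summing over $k$ and using (6.5) and (6.6) proves (a).

*Proof of (b).* Write
$$\delta_j=\sum_kQ_k(t_*)+\Delta_j,\qquad\Delta_j=\sum_kw_k\big(Q_k(t_j)-Q_k(t_*)\big).$$
The influence functions of $\sum_k|a_k(t)|^2$ and $\sum_k\operatorname{Im}(\overline{a_k(t)}d_k(t))$ are
$$2\operatorname{Re}\big(e^{-ity}\,\Pi_jm_t(x)\big)\quad\text{and}\quad\operatorname{Im}\Big(e^{-ity}\big(\Pi_j(m_t')+(\Pi_jm_t)'\big)(x)\Big).$$
By (2.1) and Lemma 6.1(ii), these two sums and their influence functions are uniformly bounded, and they are within $C2^{-j\gamma}$ of their limits as $j\to\infty$. By (6.3) and the product and quotient rules, the same holds for $\nu(t)$ and for $\sum_kQ_k(t_*)$. It remains to show that $\|\dot\Delta_j\|_\infty\le C\ell^\gamma$.

Only indices in $\mathcal K=\{k:p_k<2M\ell^{s+1}\}$ contribute to $\dot\Delta_j$. For $k\in\mathcal K$, Lemma 6.1 gives
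$$|m_t|\le g\le C\ell^s,\qquad|m_t'|\le C\ell^{s-1}\qquad\text{within }2\ell\text{ of }k2^{-j}. \tag{6.7}$$
In particular $|a_k(t)|\le C2^{-j/2}\ell^s$ and $|d_k(t)|\le C2^{-j/2}\ell^{s-1}$. The product rule produces four kinds of terms.

*Differentiating $\nu$.* These terms are bounded by $C\ell^{2s-1}/t_j$.

*Differentiating $a_k$.* These terms are bounded by $Ct_j^{-1}|\sum_kw_kd_k(t)\phi_{j,k}(x)|\le C\ell^{s-1}/t_j$.

*Differentiating $d_k$.* These terms are bounded by $Ct_j^{-1}|\sum_kw_ka_k(t)\phi'_{j,k}(x)|$. The sum vanishes unless $x$ lies in the support of some $\phi_{j,k_0}$ with $k_0\in\mathcal K$. In that case it equals
$$w_{k_0}(\Pi_jm_t)'(x)+\sum_{|k-k_0|\le C}(w_k-w_{k_0})a_k(t)\phi'_{j,k}(x).$$
The first term is $O(\ell^{s-1})$ by (2.1) and (6.7). In the second, (6.7) gives $|p_k-p_{k_0}|\le C2^{-j}\ell^s$, so $|w_k-w_{k_0}|\le C2^{-j}/\ell$. It also gives $|a_k(t)\phi'_{j,k}(x)|\le C2^j\ell^s$. The total is again at most $C\ell^{s-1}/t_j$.

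*Differentiating $w_k$.* These terms are bounded by $C\ell^{-3}\sum_k|Q_k(t_j)-Q_k(t_*)|$. By (6.1),
$$g(x)g(y)|f(x)-f(y)|^2\le C|x-y|^2.$$
Hence (6.4) gives $|I_k(S_{t_j}-S_{t_*})|\le C4^{-j}$. With (6.5), the total is at most $C\ell^{-3}2^{-j}\le C\ell$.

Since $\ell^{s-1}/t_j=\ell^{3\gamma}/t_*$, this proves (b).

*Proof of (c).* Inequality (6.2) is linear in $a(t)$, so (6.3) holds throughout the convex hull. There, $\nu(t)$ and its first two derivatives are bounded.

The function $\delta_j$ is a sum of $2L$ terms. Each is the product of a constant of size $O(2^j/t_j)$, a factor $\nu(t)$, and a sum
$$\sum_k\tilde w_k\operatorname{Im}\big(\overline{a_k(t)}\,2^{-j}d_k(t)\big),\qquad\tilde w=w\text{ or }1-w.$$
This sum is a trilinear form in $(\tilde w,a(t),2^{-j}d(t))$, of norm at most one when $\tilde w$ carries the maximum norm. Along any unit direction, the first two derivatives of $\tilde w$ have maximum norm at most $C\ell^{-2(s+1)}\le C\ell^{-6}$. The Hessian bound follows.

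At any point, only boundedly many wavelet coordinates of $\Phi_j$ are nonzero, and each is $O(2^{j/2})$. Their contribution to $\mathbb E\|\langle G,\Phi_j\rangle\|_\infty$ is at most $C2^{j/2}\mathbb E\max_i|G_i|\le C\sqrt{j2^j}$. The indicator coordinates give sums of consecutive Gaussian variables. By Doob's inequality, they contribute at most $C2^{j/2}$. □

**Proof of Proposition 4.2**

Put $\theta=P\Phi$, $v=\nabla F(\theta)$ and $E(u)=T(h_u)-\langle u,\theta\rangle$. By the definition of $\hat\theta$,
$$\sqrt{2/\pi}\,|\hat\theta-\theta|=\mathbb E_G|\langle G,\hat\theta-\theta\rangle|\le2\mathbb E_G|E(G)|+\kappa/\sqrt n.$$
Let $W=\mathbb E_G|E(v+\lambda G)|+\mathbb E_G|E(\lambda G)|$. The vector $v$ is nonrandom, and $\epsilon\ge c/\sqrt n$. Hence (4.2) and Minkowski's inequality give
$$\big\||\hat\theta-\theta|\big\|_{(r)}\le C\kappa\epsilon,\qquad\|W\|_{(r)}\le2\epsilon(A+2\lambda\kappa).$$
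It therefore suffices to prove that, for every sample,
$$|\hat F-F(\theta)|\le8W+8\lambda|\hat\theta-\theta|. \tag{6.8}$$

If $|\hat\theta-\theta|>\frac14\sqrt{b/H}$, the right side exceeds $2b$ and (6.8) holds.

Otherwise $|\hat v-v|\le\lambda/4$. With the data fixed, the laws of $\hat v+\lambda G$ and $v+\lambda G$ are then within $1/8$ in total variation, by Pinsker's inequality. Two applications of Markov's inequality show that
$$|E(\hat v+\lambda G)|+|E(\lambda G)|\le8W$$
with $G$-probability at least $5/8$. The variable (4.4) equals
$$F(\hat\theta)+\langle\hat v,\theta-\hat\theta\rangle+E(\hat v+\lambda G)-E(\lambda G).$$
The sum of its first two terms is within $H|\hat\theta-\theta|^2/2\le\lambda|\hat\theta-\theta|$ of $F(\theta)$. Every median of (4.4) therefore satisfies the bound in (6.8). Projection onto $[-b,b]$ preserves it. □

### 6.2 Proof of the main results

We use Le Cam's two-point bound in the following form. If two laws of the sample have Kullback divergence at most $1$ and their parameters differ by $\Delta$, then the minimax MAE is at least $\Delta/8$.

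#### 6.2.1 The general case

**Proof of Theorem 5.1**

*Upper bound.* By Proposition 4.1, $F_j$ satisfies (4.3) with
$$\kappa=C\sqrt{j2^j},\qquad b=C4^{-j}\ell_j^8,\qquad A=C\ell_j^\gamma,\qquad H=C2^j\ell_j^{-7}.$$
Proposition 4.2 gives
$$\|\hat F_j-F_j\|_{(r)}\le C\epsilon\big(\ell_j^\gamma+\sqrt{j\ell_j}\big),$$
and also $\|\hat\delta_{j_1}-\delta_{j_1}\|_{(r)}\le C\epsilon$. Since $\delta=\delta_{j_1}+\sum_{j\ge j_1}F_j$, summation yields $\|\hat\delta-\delta\|_{(r)}\le C\epsilon$.

*Lower bound.* For a small constant $\beta>0$ and $p\in[0,1]$, let
$$f(x)=\beta(x-1/2)^2,\qquad g_p(x)=g_0(x)\big(1+p\beta(2x-1)\big).$$
These satisfy **H1**–**H5**, because $fg_p$ and $g_p'$ are polynomials of degree at most five. Take a binary sequence $(B_t)\in\mathcal D$ with mean $p$. Draw $X_t$ from $g_{B_t}$ and $\xi_t$ from a fixed law satisfying **H0**, using independent randomness, and define $Y_t$ by (1.1).

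The resulting sequence belongs to $\mathcal D$. Its design density is $g_p$, and by symmetry
$$\delta=2p\beta^2\int_0^1g_0(x)^2(2x-1)^2dx.$$
Any estimator of $\delta$, rescaled and averaged over the added randomness, is thus an estimator of $p$ with at most $C$ times its risk. □

For Theorem 5.2(b), we need two priors with opposite correlations that become identical after small centered perturbations.

**Lemma 6.2** *Let $A,B>0$ and $\omega=\sqrt{AB}$. For each $\zeta\in\{-1,1\}$ there is a random vector $(u,v,\tilde u,\tilde v)$ such that:*

- *$|u|\le A$, $|v|\le B$ and $\zeta\,\mathbb E(uv)\ge\omega^2/6$;*
- *$\mathbb E((\tilde u,\tilde v)\mid u,v)=(u,v)$ and $|\tilde u-u|+|\tilde v-v|\le3\omega$;*
- *the law of $(\tilde u,\tilde v)$ does not depend on $\zeta$.*

*Proof.* By symmetry, assume $A\ge B$. Put $\beta=\omega/(2A)\le1/2$. Let $x$ be uniform on $[-1,1]$. Given $x$, let $S=\pm1$ with probability $(1\mp2\beta x)/2$. Put $\tilde x=x+S\beta(1-x^2)$.

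The map $x\mapsto x\pm\beta(1-x^2)$ is an increasing bijection of $[-1,1]$ with derivative $1\mp2\beta x$. Hence $(\tilde x,S)$ is uniform on $[-1,1]\times\{-1,1\}$. Take $\tilde u=A\tilde x$ and $\tilde v=-\zeta\omega S$. Their conditional means given $x$ are
$$u=Ax\big(1-2\beta^2(1-x^2)\big),\qquad v=\zeta Bx.$$
Then $\zeta uv\ge\omega^2x^2/2$, $|\tilde u-u|\le\omega$ and $|\tilde v-v|\le2\omega$. All the assertions follow. □

**Proof of Theorem 5.2**

Let $\pi$ be a centered logistic density satisfying **H0**. Both $\pi'/\pi$ and $\pi''/\pi$ are bounded. We use levels $J<j\le2J$, with $J$ large. At level $j$ we use only the indices $k$ for which $\psi_{j,k}$ is supported in $[1/4,3/4]$. There are at least $2^j/4$ of them.

The functions $\Psi_{j,k}(x)=2^j\int_0^x\psi_{j,k}$ have the same supporting intervals as the $\psi_{j,k}$, have integral zero, and are bounded by $C2^{j/2}$. Integration by parts and (2.2), followed by duality, give
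$$\sum_{j,k}\langle h,\Psi_{j,k}\rangle^2\le C\|h\|_2^2,\qquad\Big\|\sum_{j,k}z_{j,k}\Psi_{j,k}\Big\|_2^2\le C\sum_{j,k}z_{j,k}^2. \tag{6.9}$$
Let $P_{u,v}$ have density $g(x)\pi(y-q(x)/g(x))$, where
$$q=\sum_{j,k}2^{-j/2}u_{j,k}\psi_{j,k},\qquad g=g_0+\sum_{j,k}2^{-j/2}v_{j,k}\Psi_{j,k}.$$
For a small constant $c_0$, the conditions
$$|u_{j,k}|\le c_02^{-js_1},\qquad|v_{j,k}|\le c_02^{-j(s_2+1)} \tag{6.10}$$
ensure that $P_{u,v}\in\mathcal M$ and that $g\ge1$ on $[1/4,3/4]$. By orthogonality,
$$\delta=-2\sum_{j,k}u_{j,k}v_{j,k}. \tag{6.11}$$

*Proof of (a).* Take $J=\lfloor\log_2n/(4s_2+4)\rfloor$, $u_{j,k}=c_02^{-j}$ and $v_{j,k}=\pm\beta/\sqrt{nJ}$, with one common sign and a small constant $\beta$. Then (6.10) holds.

By (6.9), the two design densities satisfy $\|g_+-g_-\|_2^2\le C\beta^2/n$. The likelihood ratio of one observation is $1+O(|g_+-g_-|)$, so the divergence of the two samples is at most $C\beta^2\le1$. By (6.11), the two values of $\delta$ differ by at least $c\sqrt{J/n}$. The two-point bound proves (a).

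*Proof of (b).* Increasing $s_1$ shrinks $\mathcal M$, so we may assume $s_1+s_2=2$. Put
$$J=\lfloor(\log_2n)/10\rfloor,\qquad\omega_j=c_02^{-3j/2},\qquad\varpi_j=(4^j/\sqrt n)^r.$$
For large $n$, we have $\sum_{J<j\le2J}\varpi_j\le1/2$.

*The prior.* Draw independent uniform signs $\zeta_j$. Given these, draw the pairs $(u_{j,k},v_{j,k})$ independently as in Lemma 6.2, with $\zeta=\zeta_j$ and with $A,B$ equal to the bounds in (6.10). Thus $\sqrt{AB}=\omega_j$.

*The sequences.* Fix a value of the parameter $(\zeta,u,v)$ and write $P=P_{u,v}$. Draw the pairs $(\tilde u_{j,k},\tilde v_{j,k})$ independently from their conditional laws in Lemma 6.2. Let $\tilde P_j$ be obtained from $P$ by substituting these pairs at level $j$ only.

The substitution changes $q$ and $g$ uniformly by $O(\omega_j)$. Hence $\tilde P_j$ is a probability law with $d\tilde P_j/dP=1+O(\omega_j)\le2$. By a further independent draw, let
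$$\mu=\begin{cases}\tilde P_j&\text{with probability }\varpi_j,\quad J<j\le2J,\\ 2P-\tilde P_j&\text{with probability }\varpi_j,\quad J<j\le2J,\\ P&\text{otherwise.}\end{cases}$$
Given $\mu$, let $(Z_t)$ be i.i.d. with law $\mu$. This sequence is exchangeable, and its marginal law is exactly $P$. Let $\mathcal D_n$ consist of all memoryless images of these sequences, for all values of the parameter. It is a dependence structure.

*Upper bound for $e_{n,r}(\mathcal D_n)$.* Fix the parameter and a binary image, and put $h(z)=\mathbb P(B_1=1\mid Z_1=z)$. Conditioning on $\mu$ shows that the sample mean has risk at most $C_r/\sqrt n+\|\mu h-Ph\|_{(r)}$.

For $x\in[1/4,3/4]$, the map $(q,g)\mapsto g\int h(x,y)\pi(y-q/g)\,dy$ has uniformly bounded first and second derivatives on the relevant range. Taylor's formula gives
$$\tilde P_jh-Ph=2^{-j/2}\sum_k\Big((\tilde u_{j,k}-u_{j,k})\langle h_1,\psi_{j,k}\rangle+(\tilde v_{j,k}-v_{j,k})\langle h_2,\Psi_{j,k}\rangle\Big)+O(\omega_j^2),$$
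where $h_1$ and $h_2$ are bounded by $C$ and do not depend on $j$. Put
$$\sigma_j^2=\sum_k\big(\langle h_1,\psi_{j,k}\rangle^2+\langle h_2,\Psi_{j,k}\rangle^2\big).$$
By (6.9), $\sum_j\sigma_j^2\le C$. The summands in the Taylor expansion are independent and centered, so Hoeffding's inequality gives
$$\|\tilde P_jh-Ph\|_{(r)}\le C_r4^{-j}(\sigma_j+2^{-j}).$$
Therefore
$$e_{n,r}(\mathcal D_n)\le\frac{C_r}{\sqrt n}\Big(1+\Big(\sum_j(\sigma_j+2^{-j})^r\Big)^{1/r}\Big)\le\frac{C_r}{\sqrt n}\,J^{\max(0,\,1/r-1/2)}. \tag{6.12}$$

*Lower bound for $R_{n,r}(\mathcal D_n)$.* Now draw the parameter from the prior. Let $\mathcal E_j$ be the event that the first line of the definition of $\mu$ is selected, with index $j$. This event is independent of the parameter.

By the last assertion of Lemma 6.2, the data are independent of $\zeta_j$ given $\mathcal E_j$. So are the terms of (6.11) at the other levels. Thus every estimator $\tilde\delta$ with finite maximal risk satisfies
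$$\mathbb E\big(|\tilde\delta-\delta|\mid\mathcal E_j\big)\ge\mathbb E\big(\zeta_j(\tilde\delta-\delta)\mid\mathcal E_j\big)=2\sum_k\mathbb E(\zeta_ju_{j,k}v_{j,k})\ge c4^{-j}.$$
The events $\mathcal E_j$ are disjoint. By Jensen's inequality,
$$R_{n,r}(\mathcal D_n)^r\ge\sum_j\varpi_j(c4^{-j})^r=c^rJn^{-r/2}.$$
Comparison with (6.12) proves (b).

The final equivalence follows from (a), (b) and Theorem 5.1, since $e_{n,r}\le C_r/\sqrt n$ for i.i.d. sequences. □

#### 6.2.2 The ρ-mixing case

**Proof of Theorem 5.3**

By Theorem 5.1, it suffices to study the coin risk.

*Sufficiency.* We recall the classical doubling argument. Let $\sigma_m$ be the standard deviation of $B_1+\dots+B_m$. Inserting a gap of length $h$ between two blocks gives
$$\sigma_{2m}\le\sqrt{2(1+\bar\rho_h)}\,\sigma_m+2h.$$
Take $m=2^i$ and $h=2^{\lfloor i/3\rfloor}$. If $\sum_i\bar\rho_{2^i}<\infty$, iteration bounds $2^{-i/2}\sigma_{2^i}$ by a constant depending only on $\bar\rho$. The binary expansion of $n$ then gives $\sigma_n=O(\sqrt n)$, uniformly over $\mathcal D_{\bar\rho}$.

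*Necessity.* Let the $\varepsilon_t$ and $\varepsilon_{i,t}$ be independent standard Gaussian variables, and put
$$N_t=\varepsilon_t+\frac13\sum_{i\ge0}\sqrt{\bar\rho_{2^i}}\;2^{-i}\sum_{u=0}^{2^i-1}\varepsilon_{i,t-u}.$$
The variance of $N_t$ lies in $[1,2]$, and its covariance at lag $m\ge1$ lies in $[0,2\bar\rho_m/(9m)]$. Consider finite sums $U=\sum_{k\ge0}u_kN_{-k}$ and $V=\sum_{l\ge0}v_lN_{m+l}$. Hilbert's inequality gives
$$|\operatorname{Cov}(U,V)|\le\frac{2\bar\rho_m}9\sum_{k,l\ge0}\frac{|u_k||v_l|}{k+l+1}\le\bar\rho_m|u||v|\le\bar\rho_m\sqrt{\operatorname{Var}U\operatorname{Var}V}.$$
For a Gaussian sequence, the maximal correlation equals the supremum of the correlations of such linear forms (Kolmogorov and Rozanov (1960)). Hence $(\mathbf 1\{N_t+\theta>0\})_t\in\mathcal D_{\bar\rho}$ for every $\theta$.

Put $V_n=\sum_{2^i\le n}\bar\rho_{2^i}$ and suppose that $V_n\to\infty$. For $2^i\le n$ and $-n<t\le n$, shift $\varepsilon_{i,t}$ by $\sqrt{\bar\rho_{2^i}/(nV_n)}$. This shift has Kullback divergence $1$, and it adds $\theta=\frac13\sqrt{V_n/n}\le1$ to each of $N_1,\dots,N_n$. The two-point bound gives $e_{n,1}(\mathcal D_{\bar\rho})\ge c\sqrt{V_n/n}$. □

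#### 6.2.3 The α-mixing case

We use the following *interval construction*. Each finite interval of $\mathbb Z$ is independently declared active and given a mark, with a law depending only on its length. The value at time $t$ is the mark of the active interval containing $t$ if there is exactly one, and is $0$ otherwise.

If we delete the intervals containing both $0$ and $m$, the values up to time $0$ become independent of those from time $m$ onward. Hence
$$\alpha_m\le3\,\mathbb P(\text{some active interval contains }0\text{ and }m). \tag{6.13}$$

**Proof of Theorem 5.4**

Again it suffices to study the coin risk. Write $k=k_n$. We have $\sqrt n\le k\le n$, and the minimality of $k$ gives
$$k^2/4\le n\Sigma_k\le k^2. \tag{6.14}$$

*Upper bound.* We use a telescoping argument of the kind found in Rio (2017). Let $D_t=B_t-\mathbb EB_1$ and $S_t=D_1+\dots+D_t$, with $S_t=0$ for $t\le0$. The function $\Omega(x)=\sqrt{k^2+x^2}$ satisfies $|\Omega'|\le1$ and $0\le\Omega''\le1/k$. Thus
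$$\Omega(S_t)-\Omega(S_{t-1})\le\frac1{2k}+D_t\,\Omega'(S_{t-k})+\sum_{m=1}^{k-1}D_t\big(\Omega'(S_{t-m})-\Omega'(S_{t-m-1})\big).$$
Apply to each term the inequality $|\operatorname{Cov}(U,V)|\le4\alpha_m\|U\|_\infty\|V\|_\infty$, valid for variables separated by a lag $m$. Since $\bar\alpha_k\le\Sigma_k/k$, summation over $t$ gives
$$\mathbb E|S_n|\le\mathbb E\,\Omega(S_n)\le k+Cn\Sigma_k/k\le Ck.$$

*Lower bound.* For $i\ge0$, put
$$\lambda_i=(\bar\alpha_{2^i}-\bar\alpha_{2^{i+1}})/3,\qquad z_i=\min(1,2^i/k),\qquad\Delta=\sum_i\lambda_iz_i.$$
Let intervals of length $2^i$ be active with probability $\lambda_i2^{-i}$, and let no other interval be active. Give them Bernoulli marks with mean $1/2+\theta z_i/4$, where $\theta\in\{0,1\}$. By (6.13),
$$\alpha_m\le3\sum_{2^i>m}\lambda_i\le\bar\alpha_m.$$
Since $\sum_i\lambda_i\le1/3$, the means of the two binary sequences differ by at least $\Delta/6$.

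We have $k\Delta=\sum_{m=0}^{k-1}\sum_{2^i>m}\lambda_i$, and the inner sum lies between $\bar\alpha_{2m+1}/3$ and $\bar\alpha_m/3$. Hence
$$(\Sigma_k-1)/6\le k\Delta\le\Sigma_k/3.$$
Reveal all active intervals meeting $\{1,\dots,n\}$, together with their marks. The divergence of the law under $\theta=1$ from the law under $\theta=0$ is at most
$$\frac14\sum_i(n+2^i)\lambda_i2^{-i}z_i^2\le\frac14\Big(\frac nk+1\Big)\Delta\le\frac{n\Sigma_k}{6k^2}\le\frac16.$$
Thus $e_{n,1}\ge c(\Sigma_k-1)/k$. Also $e_{n,1}\ge c/\sqrt n\ge c/k$. Together with (6.14), these give $e_{n,1}\ge ck/n$.

Finally, (6.14) shows that $k_n=O(\sqrt n)$ exactly when $\sum_m\bar\alpha_m<\infty$. In that case the covariance inequality also gives $e_{n,2}=O(1/\sqrt n)$. Monotonicity of the risk in $r$ completes the proof. □

**Proof of Proposition 5.1**

Let $\mathcal R$ be the maximal MAE of (5.1), and let $(X_t)$ be i.i.d. with density $g_0$. Take $f_1(x)=\beta(x-1/2)$ with $\beta=\min(1,C_1)$. Its average derivative is $\delta_*=\beta\int g_0^2>0$. The noiseless models with $f=0$ and $f=f_1$ give
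$$\mathbb E|W_0|\le\mathcal R,\qquad\mathbb E\Big|\sum_{t=1}^nW_tf_1(X_t)\Big|\ge\delta_*-2\mathcal R.$$

Put $\ell=\lceil n^{1/(1+a)}\rceil$ and $\varpi=\ell^{-1-a}/3$. Let $(V_t)$ be independent of $(X_t)$ and given by the interval construction. Only intervals of length $\ell$ can be active, each with probability $\varpi$, and the marks are uniform signs. By (6.13), $(V_t)\in\mathcal D_{\bar\alpha}$.

Using fresh randomness at each time, draw a sign $\varepsilon_t$ with conditional mean $f_1(X_t)$. Take $f=0$ and $\xi_t=c_0\ell^{a/4}V_t\varepsilon_t$. Because $V_t$ is symmetric, $\xi_t$ is centered and independent of $X_t$. Also $\mathbb E\xi_t^4\le c_0^4$, so all the noise conditions hold for small $c_0$. The observations are a memoryless image of $(V_t)$.

Fewer than $2n$ intervals of length $\ell$ meet $\{1,\dots,n\}$. Each is the only active one among them with probability at least $\varpi(1-2n\varpi)\ge\varpi/3$. Each time $t$ belongs to exactly $\ell$ of them. Jensen's inequality in $(\varepsilon_t)$, followed by the triangle inequality over these intervals, gives
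$$2\mathcal R\ge c_0\ell^{a/4}\,\mathbb E\Big|\sum_{t=1}^nW_tf_1(X_t)V_t\Big|\ge c_0\ell^{a/4}\,\frac{\ell\varpi}3\,(\delta_*-2\mathcal R).$$
Hence $\mathcal R\ge c\ell^{-3a/4}\ge cn^{-3a/(4a+4)}$. □
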